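# OPTIMAL SIMULTANEOUS RATES OF DETERMINISTIC METHODS FOR INFINITE FAMILIES OF NULL POINT AND FIXED POINT PROBLEMS IN HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $C_1,C_2,\dots$ be closed convex sets with a common point in an infinite-dimensional Hilbert space. We prove that a deterministic method can guarantee $d(x_N,C_i)=O(c_i/N)$ after $N$ projections, uniformly in $i$, if and only if $\sum_i1/c_i<\infty$. Necessity holds even if the method selects the sets adaptively and the constant may depend on the family. Sufficiency is given by a strongly convergent algorithm that also solves split null point problems between Hilbert spaces, using growing resolvent parameters and no operator norms. For multivalued demicontractive mappings with the endpoint condition, no summability is needed. If their constants, the budget $N$ and a bound $R$ on the distance to a solution are known, one method makes the $i$-th normalized residual at most $R\sqrt{i/(N+1)}$ for every $i$, and this is sharp for deterministic methods. Throughout, only evaluations of the operators are counted.

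**Keywords.** Common fixed point; Infinite family; Lower complexity bound; Maximal inequality; Split null point.

## 1. Introduction

Let $\mathscr H$ and $\mathscr H_i$ be real Hilbert spaces, let $T_i:\mathscr H\to\mathscr H_i$ be bounded linear operators, and let $B_i$ be maximal monotone on $\mathscr H_i$. The split common null point problem, studied for finite families by Byrne et al. [3], asks for a point of
$$\Omega=\bigcap_i T_i^{-1}(B_i^{-1}0).\tag{1.1}$$
When $T_i=I$ and $B_i$ is the normal cone of a closed convex set $C_i$, this is the convex feasibility problem.

In 2023, Zhang and Wang [13] combined a split null point problem with an infinite family of multivalued demicontractive mappings $S_i$. The family enters their inertial viscosity algorithm through the step
$$y_n=\delta_{n,0}u_n+\sum_{i=1}^n\delta_{n,i}v_{n,i},\qquad v_{n,i}\in S_iu_n,\qquad \sum_{i=0}^n\delta_{n,i}=1.\tag{1.2}$$
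They proved strong convergence, without a rate. Weight-dependent rates for another viscosity method with countably many mappings were recently derived in [14] under error bounds.

Step (1.2) divides a unit weight among infinitely many mappings, and its cost grows with $n$. This raises two questions. After $N$ evaluations in total, which accuracies can be guaranteed for all members of the family at once? Is a summability condition forced by the problem, or only by the use of weights and a prescribed order of evaluation?

The closest lower bound known to us is due to Woodworth and Srebro [12]. In 2016, they proved that a deterministic method needs order $mR\sqrt{L/\epsilon}$ gradient or proximal evaluations to minimize an average of $m$ convex $L$-smooth functions to accuracy $\epsilon$ on a ball of radius $R$. For $m$ sets and a common tolerance $\varepsilon$, the corresponding order is $mR/\varepsilon$. On the algorithmic side, the gradient sliding method of Lan and Ouyang [7] evaluates two smooth components at different frequencies and retains acceleration.

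Bounds for equal tolerances do not answer our questions. For tolerances $\varepsilon_i=i\varepsilon$, $i\le m$, they give only the order $R/\varepsilon$ on each subfamily. Placing the dyadic subfamilies in orthogonal subspaces divides $R^2$ among them and gains a factor $\sqrt{\log m}$. We show that the true order is $(R/\varepsilon)\log m$: the costs of the constraints add up, each with the full radius $R$.

In this paper, we prove the following results for deterministic methods in an infinite-dimensional Hilbert space.

- For projections, the bounds $O(c_i/N)$ are simultaneously attainable exactly when $\sum_i1/c_i<\infty$ (Theorem 3.4). Thus $c_i=i\log^2(i+1)$ is attainable, while $c_i=i\log(i+1)$ is not.
- For $m\ge2$ sets and tolerances $\varepsilon_1\le\dots\le\varepsilon_m\le R/2$, the optimal number of projections is $\sum_{i\ge2}R/\varepsilon_i$, up to absolute constants (Theorem 3.5).
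- For the mappings of [13], with their constants, $R$ and $N$ known, the optimal bounds are $c_iR/\sqrt{N+1}$ with $c_i=\sqrt i$, although $\sum_ic_i^{-2}=\infty$ (Theorem 3.6).

The main step is Theorem 3.3. It constructs a family of convex hulls from the order in which a method evaluates the sets, and controls all possible orders by a maximal inequality.

## 2. Preliminaries

Throughout, $\mathscr H$ is an infinite-dimensional real Hilbert space. We write $P_C$ for the metric projection onto a nonempty closed convex set $C$, and $d(x,C)$ for the distance to $C$. For a maximal monotone operator $B$, put $J^B_\lambda=(I+\lambda B)^{-1}$. Both $J^B_\lambda$ and $I-J^B_\lambda$ are nonexpansive, and $Fix(J_\lambda^B)=B^{-1}0$. If $B$ is the normal cone of $C$, then $J_\lambda^B=P_C$ for all $\lambda>0$. We also use the standard inequality
$$\|z-P_C0\|^2\le\|z\|^2-\|P_C0\|^2,\qquad z\in C.\tag{2.1}$$

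**Definition 2.1.** Let $S$ have nonempty closed bounded values and a fixed point, and let $H$ denote the Hausdorff metric. For $k\in[0,1)$, $S$ is *$k$-demicontractive* if
$$H(Sx,Sp)^2\le\|x-p\|^2+k\,d(x,Sx)^2,\qquad x\in\mathscr H,\ p\in Fix(S).$$
It satisfies the *endpoint condition* if $Sp=\{p\}$ for all $p\in Fix(S)$. The mapping $I-S$ is *demiclosed at zero* if $x_n\rightharpoonup x$ and $d(x_n,Sx_n)\to0$ imply $x\in Fix(S)$.

**Definition 2.2.** At step $t=1,2,\dots$, a *deterministic method* chooses an index $i_t$ and a point $w_t$, receives one value of the $i_t$-th operator at $w_t$, and outputs a point $x_t$. All its choices are arbitrary functions of the answers already received. For a family of sets, the answer is $P_{C_{i_t}}w_t$. For a family of multivalued mappings, it is an arbitrary element of $S_{i_t}w_t$.

No span condition or memory restriction is imposed. The initial distance to the solution set is measured from the origin.

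The first lemma is the scheduling form of Kraft's inequality; see [4, 5].

**Lemma 2.3.** *Let $q_i$ be powers of two with $\sum_i1/q_i\le1$. There are $r_i\in\{1,\dots,q_i\}$ such that the progressions $\{r_i,r_i+q_i,r_i+2q_i,\dots\}$ are pairwise disjoint.*

*Proof.* Each value occurs finitely often, so we may assume that $q_1\le q_2\le\cdots$. The progressions chosen for $j<i$ occupy $q_i\sum_{j<i}1/q_j<q_i$ residue classes modulo $q_i$. Choose $r_i$ in a free class. □

For a finitely supported probability measure $\nu$ on the real line, define
$$M^+(a)=\sup_{r>0}\frac{\nu((a,a+r])}{r},\qquad M^-(a)=\sup_{r>0}\frac{\nu([a-r,a))}{r}.$$
The next lemma is a discrete form of the classical one-sided weak-type maximal inequality [10], combined with Kolmogorov's argument for exponents below one.

**Lemma 2.4.** *Let $\nu$ be supported on points $\tau_1<\dots<\tau_N$ whose consecutive differences are at least $\Delta>0$. Then, for either sign,*
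$$\sum_{t=1}^N\sqrt{M^\pm(\tau_t)}\le2\sqrt{N/\Delta}.$$

*Proof.* By symmetry, it suffices to treat $M^+$. Fix $\lambda>0$ and put $E=\{t:M^+(\tau_t)\ge\lambda\}$. For the least $t\in E$, the supremum is attained at $r=\tau_{t'}-\tau_t$ for some $t'>t$. Hence
$$\lambda\Delta(t'-t)\le\nu((\tau_t,\tau_{t'}]).$$
Repeat this with the least element of $E$ that is at least $t'$, and so on. The resulting intervals are disjoint, and the index ranges $\{t,\dots,t'-1\}$ cover $E$. Therefore $|E|\le1/(\lambda\Delta)$. Thus the $j$-th largest of the numbers $M^+(\tau_t)$ is at most $1/(j\Delta)$. Since $\sum_{j\le N}j^{-1/2}\le2\sqrt N$, the lemma follows. □

**Lemma 2.5.** *Let $h(s)=\nu((s,\infty))$, let $a<b$, and let $c$ be real. There are $\alpha,\beta\ge0$ with $\alpha+\beta=\nu((a,b))$ such that*
$$\int_a^b(h(s)-c)^2\,ds\ge\frac{\alpha^3}{3M^+(a)}+\frac{\beta^3}{3M^-(b)},$$
*where $0/0=0$. If $c\ge h(a)$, one may take $\alpha=0$.*

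*Proof.* On $(a,b)$, the function $h$ takes values in $[h(b-),h(a)]$. Replacing $c$ by its nearest point in this interval does not increase the integral. After this replacement, put $\alpha=h(a)-c$ and $\beta=c-h(b-)$. For $0<s<b-a$,
$$h(a+s)-c\ge\alpha-M^+(a)s,\qquad c-h(b-s)\ge\beta-M^-(b)s.$$
Moreover, $\alpha\le\nu((a,b))\le M^+(a)(b-a)$. So, if $\alpha>0$,
$$\int_a^b(h-c)_+^2\ge\int_0^{\alpha/M^+(a)}(\alpha-M^+(a)s)^2\,ds=\frac{\alpha^3}{3M^+(a)}.$$
In the same way, $\int_a^b(c-h)_+^2\ge\beta^3/(3M^-(b))$. Adding the two estimates proves the lemma. □

## 3. Main Results

We begin with the algorithm whose rates will be shown to be optimal. The index $i$ runs over a finite or countable set, and we assume the following.

$(A_1)$ Each $T_i:\mathscr H\to\mathscr H_i$ is a bounded linear operator into a Hilbert space, and $B_i$ is maximal monotone on $\mathscr H_i$.

$(A_2)$ The set $\Omega$ in (1.1) is nonempty. We put $p=P_\Omega0$ and let $R\ge\|p\|$.

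$(A_3)$ The numbers $q_i$ and $r_i$ are as in Lemma 2.3.

**Algorithm 3.1.** *Set $D_0=\mathscr H$ and $z_0=0$. If $n\ge1$ belongs to none of the progressions, set $D_n=D_{n-1}$ and $z_n=z_{n-1}$. If $n$ belongs to the $i$-th progression, compute*
$$\begin{cases}
w_n=T_iz_{n-1}+u_n,\\
y_n=J^{B_i}_{n^2}w_n,\\
D_n=D_{n-1}\cap\{z:\langle w_n-y_n,T_iz-y_n\rangle\le0\},\\
z_n=P_{D_n}0,
\end{cases}\tag{3.1}$$
*where the corrections along this progression are given by*
$$u_{r_i}=0,\qquad u_{n+q_i}=u_n+T_i\bar z_n-y_n,\qquad \bar z_n=\frac1{q_i}\sum_{t=n}^{n+q_i-1}z_t.\tag{3.2}$$
*The output $x_N$ is the mean of the points $z_t$ with $N/2<t\le N$.*

The first $N$ steps use at most $N$ resolvents. Neither $R$ nor $\|T_i\|$ is used. The polyhedra $D_n$ come from the shrinking projection method [1, 11]. The corrections are in the spirit of Dykstra's algorithm [2], and averages of projections onto cuts also underlie accelerated level methods [6].

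**Theorem 3.2.** *Under $(A_1)$–$(A_3)$, the sequence $\{x_N\}$ converges strongly to $p$, and*
$$\|(I-J_1^{B_i})T_ix_N\|\le\frac{16\,q_i\|T_i\|R}{N}\qquad\text{for all } i \text{ and } N\ge1.\tag{3.3}$$

*Proof.* **Step 1.** We show that $\{z_n\}$ converges.

Put $g_n=w_n-y_n$. Since $g_n/n^2\in B_iy_n$, monotonicity gives $\Omega\subset D_n$. Let $\ell_n=\|z_n\|^2$. By (2.1),
$$\|z_t-z_s\|^2\le\ell_t-\ell_s\quad(s\le t),\qquad\|z_t-p\|^2\le R^2-\ell_t.\tag{3.4}$$
Thus $\{\ell_n\}$ is nondecreasing and bounded, and $z_n\to z_\infty$ for some $z_\infty$. Since $p\in D_n$, we have $\|z_\infty\|\le\|p\|$.

**Step 2.** We bound the corrections.

Fix $i$, omit it from the notation, and put $\sigma=\|T\|R$. For $n$ in the $i$-th progression, write
$$u=u_n,\qquad u'=u_{n+q},\qquad b=T(\bar z_n-z_{n-1}).$$
Then $g_n=u'-b$ and $u'-u=T\bar z_n-y_n$. As $\bar z_n\in D_n$, we have $\langle u'-b,u'-u\rangle\le0$. Consequently,
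$$\|u'\|^2-\|u\|^2=2\langle u',u'-u\rangle-\|u'-u\|^2\le2\langle b,u'-u\rangle-\|u'-u\|^2\le\|b\|^2.$$
By (3.4), $\|b\|^2\le\|T\|^2(\ell_{n+q-1}-\ell_{n-1})$. These bounds telescope along the progression, so $\|u_n\|\le\sigma$. It follows that $\|w_n-Tp\|\le2\sigma$, and hence
$$\|y_n-Tp\|\le2\sigma,\qquad\|g_n\|\le2\sigma.\tag{3.5}$$

**Step 3.** We prove (3.3).

Since $\|x_N-p\|\le R$, the residual is at most $\sigma$. We may therefore assume that $N\ge16q$. The window $N/2<t\le N$ contains $L\ge N/2\ge8q$ integers. Let $k$ be the number of blocks $\{n,\dots,n+q-1\}$, with $n$ in the progression, that lie in this window. Then $kq\ge L-2q\ge3L/4$.

Let $\hat x$ and $\bar y$ be the means of $\bar z_n$ and $y_n$ over these blocks. By (3.4), $\|x_N-\hat x\|\le2qR/L$. Summing (3.2) gives $\|T\hat x-\bar y\|\le2\sigma/k$. Therefore
$$\|Tx_N-\bar y\|\le\frac{2q\sigma}L+\frac{8q\sigma}{3L}\le\frac{28q\sigma}{3N}.\tag{3.6}$$
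Put $y'=J_1^B\bar y$, so that $\bar y-y'\in By'$ and $\|y'-Tp\|\le2\sigma$. For each of the $k$ blocks, monotonicity and (3.5) yield
$$\langle\bar y-y',y_n-y'\rangle\le\frac{\langle g_n,y_n-y'\rangle}{n^2}\le\frac{32\sigma^2}{N^2}.$$
Averaging gives $\|\bar y-y'\|\le6\sigma/N$. Since $I-J_1^B$ is nonexpansive, this and (3.6) prove (3.3).

Finally, $x_N\to z_\infty$, and (3.3) shows that $z_\infty\in\Omega$. As $\|z_\infty\|\le\|p\|$, we conclude that $z_\infty=p$. □

We now turn to the lower bound. Choosing new directions orthogonal to the past is the resisting oracle technique of [9], and adapting the components to the order of the queries follows [12]. Here each set is the convex hull of a common point and of the positions of a single path at the times when that set is evaluated.

**Theorem 3.3.** *Let $0=\tau_0\le\tau_1\le\cdots$ have a finite limit $\tau_\infty$. For every deterministic method, there are compact convex sets $C_1,C_2,\dots$ with a common point of norm $\sqrt{\tau_\infty}$ that have the following property. Whenever*
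$$\Delta=\min_{1\le t\le N}(\tau_t-\tau_{t-1})>0,\qquad\gamma=\tau_{N+1}-\tau_N>0,$$
*there is an index $i^*$ such that, for every $m$,*
$$\sum_{i\le m,\ i\ne i^*}\frac1{d(x_N,C_i)}\le\sqrt{24}\left(4\sqrt{\frac N\Delta}+\frac m{\sqrt\gamma}\right).\tag{3.7}$$
*Moreover, $d(x_N,C_i)\ge\sqrt\gamma$ if $i\notin\{i_1,\dots,i_N\}$.*

*Proof.* **Step 1.** We construct the sets.

At step $t$, the method asks for $(i_t,w_t)$. Choose a unit vector $e_t$ orthogonal to all $e_s,w_s,x_s$ with $s<t$. Put
$$z_t=\sum_{s=1}^t\sqrt{\tau_s-\tau_{s-1}}\,e_s,\qquad K_t=\operatorname{conv}\{z_s:s\le t,\ i_s=i_t\},$$
and answer $P_{K_t}w_t$. This defines an infinite run. The points $z_t$ converge to a point $p$ with $\|p\|^2=\tau_\infty$. Hence the sets
$$C_i=\overline{\operatorname{conv}}\bigl(\{p\}\cup\{z_t:i_t=i\}\bigr)$$
are compact, and all contain $p$.

Let $\Pi_t$ be the orthogonal projection onto $\{e_s:s>t\}^\perp$. Then $\Pi_tw_t=w_t$, $\Pi_tp=z_t$ and $\Pi_tz_s=z_{\min\{s,t\}}$. Since $z_t\in K_t$, we obtain
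$$\Pi_tC_{i_t}\subset K_t\subset C_{i_t}.$$
Also $\|w_t-\Pi_ty\|\le\|w_t-y\|$ for all $y$. Therefore $P_{C_{i_t}}w_t=P_{K_t}w_t$. Thus the run we constructed is the run of the method on the fixed family $\{C_i\}$.

If $i\notin\{i_1,\dots,i_N\}$, every point of $C_i$ has $e_{N+1}$-coordinate $\sqrt\gamma$, whereas $x_N\perp e_{N+1}$. This proves the last assertion of the theorem.

**Step 2.** We replace the output by a monotone function.

Let $K=\overline{\operatorname{conv}}\{z_t:t\ge1\}$ and $x=P_Kx_N$. Since $C_i\subset K$, we have $d(x,C_i)\le d(x_N,C_i)$ for every $i$. Since $\Pi_Nx_N=x_N$, the argument of Step 1 shows that
$$x=\sum_{t=1}^N\nu_tz_t,\qquad\nu_t\ge0,\qquad\sum_{t=1}^N\nu_t=1.$$
Let $\nu$ be the measure with mass $\nu_t$ at $\tau_t$. Because $\langle z_s,z_t\rangle=\min\{\tau_s,\tau_t\}$, the assignment $z_t\mapsto\mathbf 1_{(0,\tau_t)}$ extends to a linear isometry of the closed span of the $z_t$ into $L^2(0,\infty)$. We identify this span with its image. Then $x$ is the function $h(s)=\nu((s,\infty))$.

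At most one index $i$ satisfies $\sum_{t\le N,\ i_t=i}\nu_t>1/2$. Let $i^*$ be that index, and let $i^*=1$ if there is none.

**Step 3.** We estimate the distance to one set.

Fix $i\ne i^*$. Let $a_1<\dots<a_r$ be the points $\tau_t$ with $t\le N$ and $i_t=i$, where $r=0$ is allowed. Put $a_0=0$ and $a_{r+1}=\tau_{N+1}$. Each of the points that generate $C_i$ is constant on every interval $(a_j,a_{j+1})$ and equals $1$ on $(a_0,a_1)$. The same is therefore true of $P_{C_i}x$.

Apply Lemma 2.5 on each interval, with $c$ equal to the value of $P_{C_i}x$ there. We obtain $\alpha_j,\beta_j\ge0$, with $\alpha_0=0$, such that
$$\sum_{j=0}^r(\alpha_j+\beta_j)=1-\nu(\{a_1,\dots,a_r\})\ge\frac12$$
and
$$\sum_{j=1}^r\frac{\alpha_j^3}{M^+(a_j)}+\sum_{j=0}^r\frac{\beta_j^3}{M^-(a_{j+1})}\le3\,d(x,C_i)^2.$$
The support of $\nu$ is at distance at least $\gamma$ from $a_{r+1}$, so $M^-(a_{r+1})\le1/\gamma$. Define
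$$W_i=\frac1{\sqrt\gamma}+\sum_{t\le N,\ i_t=i}\left(\sqrt{M^+(\tau_t)}+\sqrt{M^-(\tau_t)}\right).$$
Write each nonzero $\alpha_j$ as $(\alpha_j^3/M)^{1/3}(\sqrt M)^{2/3}$ with $M=M^+(a_j)$, and do the same for $\beta_j$ with $M=M^-(a_{j+1})$. Hölder's inequality gives
$$\frac12\le\bigl(3\,d(x,C_i)^2\bigr)^{1/3}W_i^{2/3}.$$
In particular, $d(x,C_i)>0$ and
$$\frac1{d(x_N,C_i)}\le\frac1{d(x,C_i)}\le\sqrt{24}\,W_i.\tag{3.8}$$

**Step 4.** We sum over the sets.

Each time $t$ occurs in at most one of the sums $W_i$, and the measure $\nu$ does not depend on $i$. By Lemma 2.4,
$$\sum_{i\le m,\ i\neq i^*}W_i\le\frac m{\sqrt\gamma}+4\sqrt{\frac N\Delta}.$$
Together with (3.8), this proves (3.7). □

One index must be omitted in (3.7), since a method can finish by projecting onto one of the sets.

**Theorem 3.4.** *For positive numbers $c_1,c_2,\dots$, the following are equivalent.*

*(i) $\sum_i1/c_i<\infty$.*

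*(ii) There are a deterministic method and a constant $\kappa$ such that, for every sequence of closed convex sets with nonempty intersection $C$,*
$$d(x_N,C_i)\le\frac{\kappa\,c_i\,d(0,C)}N\qquad\text{for all } i,N.$$

*(iii) There is a deterministic method such that, for every sequence of compact convex sets with a common point,*
$$\limsup_{N\to\infty}\ \sup_i\frac{N\,d(x_N,C_i)}{c_i}<\infty.$$

*Proof.* Assume (i) and put $\Lambda=\sum_i1/c_i$. Let $q_i$ be the least power of two with $q_i\ge\Lambda c_i$. Then $\sum_i1/q_i\le1$ and $q_i<2\Lambda c_i$. Theorem 3.2, applied to normal cones with $T_i=I$, gives (ii) with $\kappa=32\Lambda$. Clearly (ii) implies (iii).

Now suppose that (i) fails. Choose $0=N_0<N_1<\cdots$ such that
$$\sum_{i\le N_k}\min\{1,1/c_i\}\ge1+k2^k,\qquad k\ge1.$$
Define
$$\tau_t-\tau_{t-1}=\begin{cases}4^{1-k},&t=N_{k-1}+1,\\4^{-k}/N_k,&N_{k-1}+1<t\le N_k.\end{cases}$$
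These increments are summable. Given any deterministic method, take the family from Theorem 3.3. For $N=m=N_k$, we have $\Delta\ge4^{-k}/N_k$ and $\gamma=4^{-k}$. Hence (3.7) gives
$$\sum_{i\le N_k,\ i\ne i^*}\frac1{N_k\,d(x_{N_k},C_i)}\le25\cdot2^k.$$
The sum of $1/c_i$ over the same indices is at least $k2^k$. So one of these indices satisfies $N_k\,d(x_{N_k},C_i)/c_i\ge k/25$. This holds for every $k$ on one fixed family, and therefore (iii) fails. □

The same construction gives bounds for finite families, with constants that do not depend on the number of sets.

**Theorem 3.5.** *Let $m\ge2$ and $R>0$. Consider deterministic methods for families of $m$ closed convex sets that have a common point of norm at most $R$.*

*(i) Let $0<\varepsilon_1\le\dots\le\varepsilon_m\le R/2$. The least number $N^*$ of projections that guarantees $d(x,C_i)\le\varepsilon_i$ for all $i$ satisfies*
$$\frac1{35}\sum_{i=2}^m\frac R{\varepsilon_i}\le N^*\le129\sum_{i=2}^m\frac R{\varepsilon_i}.$$

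*(ii) Let $L_1\ge\dots\ge L_m>0$ and $N\ge m$. The optimal worst-case value $V_N$ of $\sum_iL_i\,d(x_N,C_i)^2$ satisfies*
$$\frac1{35^2}\le\frac{N^2V_N}{R^2\bigl(\sum_{i=2}^mL_i^{1/3}\bigr)^3}\le256^2.$$

*Proof.* **Step 1.** We prove the lower bounds.

Continue an $N$-step method arbitrarily. Apply Theorem 3.3 with $\tau_t=tR^2/(2N)$ for $t\le N$ and $\tau_t=R^2$ for $t>N$. A set that is not evaluated in the first $N$ steps is at distance at least $R/\sqrt2$ from $x_N$. Thus success in (i) requires $N\ge m$. For $N\ge m$, (3.7) becomes
$$\sum_{i\le m,\ i\ne i^*}\frac1{d(x_N,C_i)}\le\frac{\sqrt{48}\,(4N+m)}R\le\frac{35N}R.\tag{3.9}$$
This proves the lower bound in (i). For (ii), Hölder's inequality and (3.9) give
$$\sum_{i=2}^mL_i^{1/3}\le\sum_{i\le m,\ i\ne i^*}L_i^{1/3}\le\Bigl(\sum_{i=1}^mL_i\,d(x_N,C_i)^2\Bigr)^{1/3}\Bigl(\frac{35N}R\Bigr)^{2/3}.$$

**Step 2.** We prove the upper bounds.

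Let $0<c_2\le\dots\le c_m$, and put $c_1=c_2$ and $\Lambda=\sum_{i=2}^m1/c_i$. Let $q_i$ be the least power of two with $q_i\ge2\Lambda c_i$. Then $\sum_i1/q_i\le1$ and $q_i<4\Lambda c_i$. Run Algorithm 3.1 for $N-1$ steps and put $x=P_{C_1}x_{N-1}$. By (3.3),
$$d(x,C_1)=0,\qquad d(x,C_i)\le\frac{16(q_1+q_i)R}{N-1}\le\frac{128\Lambda c_iR}{N-1}.$$
For (i), take $c_i=\varepsilon_i$ for $i\ge2$ and $N=\lceil128\Lambda R\rceil+1$. Since $\Lambda R\ge2$, we have $N\le129\Lambda R$. For (ii), take $c_i=L_i^{-1/3}$ for $i\ge2$ and use $N-1\ge N/2$. □

We finally consider the mappings of [13]. For a $k_i$-demicontractive mapping $S_i$, define the normalized residual
$$\rho_i(x)=\frac{1-k_i}2\,d(x,S_ix).$$
The next proof uses the classical relaxation step [8] and a resisting oracle [9]. Its additional ingredient is a threshold that matches the progress of a step to the cost of finding it.

**Theorem 3.6.** *Let $R>0$, $N\ge1$ and $k_i\in[0,1)$ be given.*

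*(i) There is a deterministic method, depending on these data, with the following property. For every family of $k_i$-demicontractive mappings that satisfy the endpoint condition and have a common fixed point of norm at most $R$, and for every selection of their values,*
$$\rho_i(x_N)\le R\sqrt{\frac i{N+1}}\qquad\text{for all } i.$$

*(ii) Let $m\ge1$ and $0<\delta<R/\sqrt{\lfloor N/m\rfloor+1}$. For every deterministic method, there is such a family, with each $S_i$ single-valued and each $I-S_i$ demiclosed at zero, for which $\max_{i\le m}\rho_i(x_N)\ge\delta$.*

Thus the method in (i) is exactly minimax optimal for $\max_{i\le m}\rho_i$ whenever $m$ divides $N+1$. It is optimal within a factor $\sqrt2$ for every $m\le N+1$.

*Proof.* (i) Let $p$ be a common fixed point with $\|p\|\le R$. For $v\in S_ix$, put $g=\frac{1-k_i}2(x-v)$. Definition 2.1 gives $\|v-p\|^2\le\|x-p\|^2+k_i\|x-v\|^2$, which is equivalent to
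$$\langle g,x-p\rangle\ge\|g\|^2.\tag{3.10}$$
Hence $\rho_i(x)\le\|g\|\le\|x-p\|$ and $\|x-g-p\|^2\le\|x-p\|^2-\|g\|^2$.

Start at $x=0$ and evaluate $S_1,S_2,\dots$ at $x$. At the first index $i$ with $\|g\|^2>R^2i/(N+1)$, replace $x$ by $x-g$ and start a new scan from $S_1$. After $N$ evaluations, output the current point.

A completed scan of length $i$ decreases $\|x-p\|^2$ by more than $R^2i/(N+1)$. So, if the completed scans used $s$ evaluations in total,
$$\|x_N-p\|^2\le R^2\,\frac{N+1-s}{N+1}.$$
This proves the bound for $i\ge N+1-s$. Every index $i\le N-s$ has passed its test at $x_N$ in the unfinished scan.

(ii) Put $S_i=I$ for $i>m$. Choose $\theta>0$ with $(\lfloor N/m\rfloor+1)\delta^2+N\theta^2\le R^2$. Repeated queries receive their earlier answers.

For a new query $(i_t,w_t)$ with $i_t\le m$, choose a unit vector $e_t$ orthogonal to $w_t$ and to all earlier $e_s$. Put $d_t=\delta$ if all of $S_1,\dots,S_m$ have now been queried at $w_t$, and $d_t=\theta$ otherwise. Answer
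$$S_{i_t}w_t=w_t+\frac{2d_t}{1-k_{i_t}}e_t.$$
The first case occurs at most $\lfloor N/m\rfloor$ times. After $N$ steps, choose a unit vector $e$ orthogonal to $x_N$ and to all $e_t$, and put $p=\delta e+\sum_td_te_t$. Then $\|p\|\le R$. For every pair $(i,y)$ with $i\le m$ that was not queried, define
$$S_iy=y+\frac2{1-k_i}(p-y).$$

Inequality (3.10) holds with equality at both kinds of pairs. No point queried with an index $i\le m$ equals $p$, because $\langle e_t,w_t\rangle=0<d_t$. Thus $S_i$ is $k_i$-demicontractive with $Fix(S_i)=\{p\}$ for $i\le m$. If $y_n-S_iy_n\to0$ for such an $i$, then $y_n$ eventually avoids the finitely many points at which $S_i$ was queried, and so $y_n\to p$. This proves demiclosedness.

If all of $S_1,\dots,S_m$ were queried at $x_N$, one of them has $\rho_i(x_N)=\delta$. Otherwise, one of them has $\rho_i(x_N)=\|x_N-p\|\ge\delta$. □

**Remark 3.7.** These results compare with earlier work as follows.

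(a) After $n$ iterations, the algorithm of [13] has used $N\sim n^2/2$ evaluations of the mappings, at most $n$ of them for $S_1$. Start it at the origin, take both monotone operators to be zero, and take $S_i=I$ for $i\ge2$. By Theorem 3.6(ii) with $m=1$, its worst-case residual for $S_1$ is at least of order $RN^{-1/4}$. The optimal order is $RN^{-1/2}$.

(b) Suppose that the order of evaluation is prescribed, and that $S_i$ occurs $n_i$ times in the first $N$ steps. The same argument gives a worst-case residual of at least $R/\sqrt{n_i+1}$. Bounds $\rho_i(x_N)\le c_iR/\sqrt{N+1}$ for all $i$ and $N$ then force $\sum_ic_i^{-2}\le1$. By Theorem 3.6, an adaptive order removes this summability condition. By Theorem 3.4, no deterministic adaptive order removes the corresponding condition for the rate $1/N$ with projections.

(c) The function $\frac{L_i}2d(\cdot,C_i)^2$ is convex and $L_i$-smooth. Its value, gradient and proximal points at $w$ are all determined by $P_{C_i}w$. Hence Theorem 3.5(ii) extends the deterministic smooth convex lower bound of [12] to unequal smoothness constants.

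(d) We make no claim about randomized methods, Banach target spaces, or the arithmetic cost of the projections onto the polyhedra $D_n$.

## 4. Numerical Example

We evaluate the construction of Theorem 3.3 in closed form for one order of evaluation.

**Example 4.1.** Take $q_i=2^i$ and $r_i=2^{i-1}$, so that the sets are evaluated in the order $1,2,1,3,1,2,1,4,\dots$. Let $N=2^J$ with $J\ge5$, and choose $\tau_t$ as in the proof of Theorem 3.5. Let $x$ be the mean of $z_1,\dots,z_N$. For $i\le J$, let $y_i\in C_i$ be the mean of the points $z_t$ with $t\le N$ and $i_t=i$. Then
$$d(x,C_i)\le\|x-y_i\|=\frac RN\sqrt{\frac{4^i+2}{24}}.\tag{4.1}$$

**Solution.** Put $q=2^i$ and $\Delta=R^2/(2N)$. In each of the $N/q$ periods, the coordinates of $x-y_i$ with respect to the vectors $e_t$ are $\sqrt\Delta/N$ times
$$0,\,-1,\,\dots,\,-(q/2-1),\ q/2,\ \dots,\ 1.$$
The squares of these integers add up to $q(q^2+2)/12$. Therefore
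$$\|x-y_i\|^2=\frac Nq\cdot\frac\Delta{N^2}\cdot\frac{q(q^2+2)}{12}=\frac{R^2(q^2+2)}{24N^2}.$$

TABLE 1. Values given by (4.1), rounded to three decimals

| $i$ | $q_i$ | $N\lVert x-y_i\rVert/R$ | reciprocal |
|---|---|---|---|
| 1 | 2 | 0.500 | 2.000 |
| 2 | 4 | 0.866 | 1.155 |
| 3 | 8 | 1.658 | 0.603 |
| 4 | 16 | 3.279 | 0.305 |
| 5 | 32 | 6.538 | 0.153 |

The bounds on the distances grow like the periods, as in (3.3). Whichever index is omitted, the remaining reciprocal distances add up to more than $2.2N/R$. Thus (3.9) has the correct order on the family used to prove it.
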